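# The bouncing law of state constrained sampled-data extremals along boundary arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how sampled-data extremals bounce against a state constraint when the period $h$ of a uniform sampling tends to zero and they converge to a permanent extremal having a boundary arc. The data are smooth. On the arc, one scalar state constraint of arbitrary order $r$ is active, the control constraint is inactive, and neither the density $\rho$ of the multiplier nor an explicit coefficient $\kappa$ vanishes. We assume either the strengthened Legendre condition, or that the problem is a single-input control-affine Mayer problem satisfying a bracket condition which is automatic for $r=1$ and for linear systems. In the interior of the arc, the constraint function divided by $h^{r+1}$ converges to a Bernoulli monospline, and contacts occur asymptotically at a phase $\theta$ of the period which depends only on $r$ and on the sign of $\kappa$. If $\theta\neq1/2$, there is exactly one rebound per period for small $h$, and it carries the mass $h\rho+o(h)$. If $\theta=1/2$, the mass law holds for sums of two consecutive masses, and an example shows that individual masses can alternate. Nothing is assumed about junctions. The result applies to optimal solutions under convexity, compactness, uniqueness and normality assumptions, and in particular to the maximal velocity problem for the harmonic oscillator.

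**Mathematics Subject Classification.** 49K15; 93C57; 49M25; 41A15.

**Keywords and phrases:** Sampled-data control, state constraints, Pontryagin maximum principle, bouncing trajectories, Bernoulli polynomials, min-max problems.

## 1. Introduction

### 1.1. Boundary arcs

An optimal trajectory subject to a state constraint $g(x(t))\le0$ often remains on the boundary for a whole interval of time. The Pontryagin maximum principle (in short, PMP) attaches a measure to the constraint. Under standard regularity conditions this measure has a smooth density inside such a *boundary arc* [4, 10, 12]. The ends of the arc are more delicate. When the constraint has order three, meaning that $g(x(t))$ must be differentiated three times before the control appears, infinitely many contact times can accumulate there [15].

### 1.2. Sampled-data controls and the bouncing phenomenon

A *sampled-data control* is frozen between consecutive sampling times, so in general it cannot hold the state on the boundary. The PMP for such controls [6] was extended to state constraints by Bourdin and Dhar [5], and then to state constraints on time scales by Bettiol and Bourdin [3]. Bourdin and Dhar identified the *bouncing trajectory phenomenon*: under certain hypotheses the contacts, and hence the jumps of the costate, occur at most at the sampling times. Bettiol and Bourdin computed a bouncing solution of a min-max problem, treating the possible contact times and the jumps as unknowns of a shooting method.

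These works bound the contact set from above. They leave open which of the possible rebounds take place, where they lie when the hypotheses of [5] fail, how deep they are, and how the jumps relate to the multiplier of the permanent problem.

### 1.3. Related results

Bourdin and Trélat [7] prove convergence of sampled-data optimal states and costates as the sampling is refined, and leave running state constraints open [7, Rem. 7]. Error estimates for discretizations, such as [8], impose the constraint at the nodes. Methods that enforce it between the nodes, such as [17], address feasibility and convergence. Convergence alone does not answer the questions above, because a density is the weak limit of atomic measures with very different supports.

Bernoulli monosplines are classical extremal functions in periodic quadrature problems [18]. The polynomials that decide our resonant case are those of cardinal spline interpolation [16], which are also behind the limiting zeros of sampled linear systems [2]. To our knowledge, these objects have not been used to describe the contacts of sampled-data extremals.

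### 1.4. Contributions of the present paper

Theorem 3.1 answers the four questions in the interior of a nondegenerate boundary arc, for uniform sampling in continuous time and one active constraint of any order. It concerns sampled-data extremals converging to a permanent one. It covers nonlinear multi-input problems under the strengthened Legendre condition, and a class of single-input control-affine problems.

The same law holds in both classes. Outside one resonant case, the trajectory touches the boundary exactly once per period, at a universal phase, and the jumps of the costate recover the permanent density pointwise. For a second-order constraint, for instance, the phase is one of the Gauss points $1/2\pm\sqrt3/6$. In the resonant case we obtain the profile, the phase and the sums of two consecutive jumps, and we show that the law for individual jumps is false.

The main difficulty is that the rebounds have depth of order $h^{r+1}$, whereas convergence is assumed with no rate and the junctions are arbitrary. Under the Legendre condition we build an approximate bouncing extremal by a formal expansion, in the spirit of backward error analysis [9]. We then show that the positivity of the multiplier extinguishes the perturbations coming from the ends of the arc. This step is a discrete version of the local energy method for free boundary problems [1]. In the control-affine case we use rescaling and the doubling argument of [14].

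### 1.5. Organization of the paper

Section 2 collects facts on splines. Section 3 states the main result and Section 4 applies it. Section 5 prepares the proof, which is given in Section 6. Appendix A treats the convergence of optimal solutions.

## 2. Basics on splines and Bernoulli polynomials

Fix $r\ge1$. Let $B_j$ and $E_j$ be the Bernoulli and Euler polynomials. Thus $B_0=1$, $B_j'=jB_{j-1}$ and $\int_0^1B_j=0$ for $j\ge1$, and $2e^{st}/(1+e^t)=\sum_jE_j(s)t^j/j!$. We use the following classical facts [13, Chap. 2].

- The periodic extension of $B_{r+1}|_{[0,1)}$ is of class $C^{r-1}$. It has one maximum point and one minimum point per period.
- For odd $r$ these points are $0$ and $1/2$. For even $r$ they are the two zeros of $B_r$ in $(0,1)$, which differ from $1/2$. At each of them $B_r=0$ and $B_r'\ne0$, except at the point $0$ when $r=1$, which is a corner.
- The only zero of $E_r$ in $[0,1)$ is $1/2$ for odd $r$, and $0$ for even $r$. It is simple.

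A *spline* is a $C^{r-1}$ function which is a polynomial of degree at most $r$ between consecutive knots. The cardinal B-spline
$$M(s):=\frac1{r!}\sum_{i=0}^{r+1}(-1)^i\binom{r+1}{i}(s-i)_+^r$$
is nonnegative and supported in $[0,r+1]$, and its integer translates sum to $1$. The $r+1$ translates that are nonzero on $(k,k+1)$ form a basis of the polynomials of degree at most $r$ there [16].

**Lemma 2.1.** *Let $\theta\in[0,1)$ and let $(c_k)_{k\in\mathbb Z}$ be bounded. Assume that $\sum_kc_kM(i-k+\theta)=0$ for all $i$, or that $\sum_kc_kM(k-i+\theta)=0$ for all $i$. Then $c_k=(-1)^kc_0$, and $c_0=0$ if $E_r(\theta)\ne0$. Moreover $\sum_k(-1)^kM(s-k)=2^rE_r(s)/r!$ on $[0,1]$.*

*Proof.* The polynomial $P(z):=\sum_{j=0}^rM(j+\theta)z^j$ satisfies $r!P(z)=(1-z)^{r+1}\sum_{j\ge0}(j+\theta)^rz^j$ for $|z|<1$. By analytic continuation,
$$r!\,e^{\theta t}P(-e^t)=(1+e^t)^{r+1}\frac{d^r}{dt^r}\frac{e^{\theta t}}{1+e^t},\qquad t\in\mathbb R.$$
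If $\theta>0$, the last fraction and its derivatives vanish at $\pm\infty$, so Rolle's theorem gives $r$ distinct negative roots of $P$. If $\theta=0$, the same argument applied to the first derivative gives $r-1$ of them, and $P(0)=0$. Hence the only possible root of modulus one is a simple root at $-1$. This determines the bounded solutions of both recurrences. Taking $t=0$ gives $P(-1)=2^rE_r(\theta)/r!$, which proves the remaining assertions. $\square$

## 3. Main result and comments

### 3.1. The problem and its extremals

Let $h=T/N$, $t_k=kh$ and $I_k=[t_k,t_{k+1})$. We consider the problem
$$\begin{array}{ll}\text{minimize}&\varphi(x(0),x(T))+\int_0^TL(x,u)\,dt,\\[2pt]\text{subject to}&\dot x=f(x,u),\quad(x(0),x(T))\in\mathcal S,\\&g(x(t))\le0\ \text{ for all }t\in[0,T],\\&u(t)=u_k\in U\ \text{ on }I_k,\end{array}\tag{$\mathrm P_h$}$$
where $x\in\mathbb R^d$, $u\in\mathbb R^m$ and $g$ is scalar. The permanent problem $(\mathrm P_0)$ allows all bounded measurable controls with values in $U$. Time-dependent data are covered by adding $t$ to the state. We assume:

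**(H1)** $f,L,g,\varphi$ are of class $C^\infty$, and $U,\mathcal S$ are nonempty, closed and convex.

Let $H=\langle p,f\rangle-\lambda L$. A *multiplier* of an admissible pair is a nonzero triple $(\lambda,p,\eta)$, where $\lambda\ge0$ and $\eta$ is a finite nonnegative measure supported in the *contact set* $\{t\mid g(x(t))=0\}$, such that
$$p(t)=p(0)-\int_0^t\nabla_xH\,d\tau+\int_{[0,t)}\nabla g(x)\,d\eta,\qquad\int_{I_k}\nabla_uH\,dt\in\mathrm N_U(u_k),$$
and $(p(0),-p(T^+))\in\lambda\nabla\varphi+\mathrm N_{\mathcal S}(x(0),x(T))$. Here $\mathrm N$ denotes the normal cone and $p(T^+)$ includes the jump at $T$. For $(\mathrm P_0)$ the averaged condition is replaced by $\nabla_uH\in\mathrm N_U(u(t))$ a.e. Every solution has a multiplier [3, Thm. 3.7 and Rem. 3.16]. When $\lambda=1$ we call $(x,u,p,\eta)$ an *extremal*.

### 3.2. Nondegenerate boundary arcs

Let $(\bar x,\bar u,\bar p,\bar\eta)$ be an extremal of $(\mathrm P_0)$ and let $J\subset(0,T)$ be an open interval. Set $g_1=g$ and $g_{j+1}=\langle\nabla_xg_j,f\rangle$.

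**(H2)** On $J$ we have $g(\bar x)=0$, and $\bar u$ is continuous with values in the interior of $U$. The constraint has order $r$: the functions $g_1,\dots,g_r$ do not depend on $u$ for $x$ near $\bar x(J)$, and $a:=g_{r+1}$ satisfies $\nabla_ua(\bar x,\bar u)\ne0$ on $J$.

**(H3)** One of the following conditions holds.

- **(H3a)** $\nabla^2_{uu}H(\bar x,\bar u,\bar p)$ is negative definite on $J$.
- **(H3b)** $m=1$, $U$ is compact, $L=0$, $f=f_0+uf_1$, and $[f_1,\mathrm{ad}_{f_0}^jf_1]=0$ near $\bar x(J)$ for $1\le j\le r-1$.

The bracket condition is empty if $r=1$, and it holds for every linear system. Under these hypotheses the extremal is smooth on $J$, and $d\bar\eta=\rho\,dt$ there with $\rho$ smooth (see Sect. 5.1). Define
$$\kappa(t):=\langle\nabla_ua(\bar x(t),\bar u(t)),\dot{\bar u}(t)\rangle=-\langle\nabla_xa,f\rangle(\bar x(t),\bar u(t)).$$
The two expressions agree because $a(\bar x,\bar u)=0$ on $J$. Thus $-\kappa$ is the derivative of order $r+1$ of the constraint function when the control is frozen.

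**(H4)** $\rho>0$ and $\kappa\ne0$ on $J$.

The *phase* $\theta$ is the minimum point of $\kappa B_{r+1}$ in $[0,1)$. The *profile* is
$$\beta(t,s):=-\kappa(t)\frac{B_{r+1}(s)-B_{r+1}(\theta)}{(r+1)!}\le0,\qquad s\in[0,1].$$
The first values of $\theta$ are as follows.

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| $\kappa>0$ | $1/2$ | $1/2+\sqrt3/6$ | $0$ | $0.2403\ldots$ |
| $\kappa<0$ | $0$ | $1/2-\sqrt3/6$ | $1/2$ | $0.7596\ldots$ |

We call the case $\theta=1/2$ *resonant*. By Section 2, it is the only case in which $E_r(\theta)=0$. Finally, let $W_k:=t_k+h\,[\theta-\frac12,\theta+\frac12)$ be the period centered at $t_k+\theta h$.

### 3.3. The bouncing law and comments

**Theorem 3.1 (Bouncing law).** *Assume (H1)–(H4). Let $(x_h,u_h,p_h,\eta_h)$ be extremals of $(\mathrm P_h)$, for a sequence $h\to0$, such that $(x_h,p_h)\to(\bar x,\bar p)$ locally uniformly on $J$. Under (H3a), assume also that $u_h\to\bar u$ locally uniformly on $J$. Let $K\subset J$ be compact. Then the following assertions hold for small $h$, uniformly in the indices $k$ such that $t_k\in K$.*

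*(i) **Profile:** $h^{-r-1}g(x_h(t_k+h\,\cdot))-\beta(t_k,\cdot)\to0$ in $C^{r+1}([0,1])$.*

*(ii) **Phase:** $W_k$ contains at most one contact time, and this time is $t_k+\theta h+o(h)$. It is exactly $t_k$ if $r=1$ and $\kappa<0$.*

*(iii) **Nonresonant case:** if $\theta\ne1/2$, then $W_k$ contains exactly one contact time, and*
$$\eta_h(W_k)=h\rho(t_k)+o(h).$$

*(iv) **Resonant case:** if $\theta=1/2$, then $W_k\cup W_{k+1}$ contains at least one contact time, and*
$$\eta_h(W_k)+\eta_h(W_{k+1})=2h\rho(t_k)+o(h).$$

The proof is given in Section 6. The convergence assumption holds for optimal solutions under hypotheses of the kind used in [7].

**(H5)** $U$ is compact, $f$ is affine in $u$ with at most linear growth in $x$, and the initial points allowed by $\mathcal S$ form a bounded set. Either $L$ is affine in $u$, or $\nabla^2_{uu}L$ is everywhere positive definite. The pair $(\bar x,\bar u)$ is the only solution of $(\mathrm P_0)$, and its multipliers are the positive multiples of $(1,\bar p,\bar\eta)$.

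**Proposition 3.2.** *Assume (H1)–(H5). For small $h$, Problem $(\mathrm P_h)$ has solutions and all their multipliers have $\lambda>0$. Theorem 3.1 applies to any choice of these solutions and multipliers, normalized by $\lambda=1$.*

**Remark 3.3.** Theorem 3.1 is local. Its proof uses the constraints and the PMP on $J$ only. Hence the terminal conditions play no role, and further state constraints are allowed if they are inactive on $J$. The theorem does not describe neighborhoods of the junctions or of the zeros of $\rho\kappa$.

**Remark 3.4.** If $r=1$ and $\kappa<0$, the contacts in $K$ are at the sampling times, as in [5], and every sampling time in $K$ is a contact time. If $\theta\ne0$, in particular for every even $r$, no sampling time in $K$ is a contact time for small $h$. A shooting method must then allow jumps between the sampling times. In the nonresonant case the theorem gives their number, and their positions and sizes to leading order, from the permanent extremal alone.

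**Remark 3.5.** Some condition such as $\kappa\ne0$ is needed, since a sampled-data control can follow without bouncing an arc on which $\bar u$ is constant.

## 4. Applications

### 4.1. The maximal velocity minimization problem

Bettiol and Bourdin [3, Sect. 4.2] minimize $\max_{[0,2]}x_2$ for the system $\dot x_1=x_2$, $\dot x_2=-x_1+u$, $|u|\le1$, steered from $(0,0)$ to $(1,0)$. Following them, add a constant state $x_3\in[0,2]$, take it as the cost, and set $g=x_2-x_3$. Then $r=1$ and (H3b) holds.

Let $V\approx0.678$ be the smallest positive root of
$$2-\sqrt{1-V^2}-\sqrt{4-V^2}+V(\tau_2-\tau_1)=0,\qquad\tau_1=\arcsin V,\quad\tau_2=2-\arcsin\tfrac V2.$$
Then $\tau_1\approx0.745$ and $\tau_2\approx1.654$. Take $\bar u=1$ on $[0,\tau_1]$, $\bar u=\bar x_1\in(0,1)$ on $J=(\tau_1,\tau_2)$, and $\bar u=-1$ on $[\tau_2,2]$. This control is admissible, and the velocity is successively $\sin t$, $V$ and $2\sin(2-t)$.

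The multiplier equations are $\dot p_1=p_2$, $dp_2=-p_1dt+d\eta$ and $\eta([0,2])=\lambda$. On $J$ we need $p_2=0$, so $p_1$ is a constant $\rho$ and $d\eta=\rho\,dt$. The signs required of $p_2$ on the bang arcs exclude atoms at $\tau_1$ and $\tau_2$. Hence $\rho=\lambda/(\tau_2-\tau_1)$, and $p_2=\rho\sin(\tau_i-t)$ on the $i$-th bang arc, which has the required strict sign. The multiplier therefore exists, has $\lambda>0$ and is unique up to scaling. The problem is convex, so $\bar u$ is optimal, and complementary slackness shows that it is the only solution.

Here $\kappa=V>0$, so the problem is resonant. Let $V_h$ be the sampled optimal value. By Proposition 3.2, locally uniformly in $J$,
$$x_{2,h}(t_k+hs)=V_h-\tfrac12Vh^2\big(s-\tfrac12\big)^2+o(h^2),\qquad\eta_h(I_k\cup I_{k+1})=\frac{2h}{\tau_2-\tau_1}+o(h).$$
For $N=10$, the computation in [3] finds four contact times, and $J$ contains exactly four midpoints of sampling intervals.

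### 4.2. Resonance does occur

Let $c>0$. On $[-1,1]$, minimize $\int(\frac12u^2-cx)\,dt$ subject to $\dot x=u\in\mathbb R$ and $x\le t^2/2$, with free endpoints. The permanent solution has the boundary arc $(-\tau,\tau)$, where $\tau=c/(1+c)$. On it $\rho=1+c$ and $\kappa=1$, and (H3a) holds.

Take $N$ odd, so that the sampling intervals are centered at the points $kh$. Write $\tau/h=n+\gamma$ with $n\in\mathbb N$ and $\gamma\in[0,1)$. Set $x(0)=0$. On the interval centered at $kh$, set $u=kh$ if $|k|\le n$, and $u=c(1-|k|h)\operatorname{sign}k$ otherwise. The trajectory is admissible and is tangent to the parabola at $kh$ for $|k|\le n$. Put at these points the masses
$$2\rho h\gamma\quad\text{if }n-k\text{ is even},\qquad2\rho h(1-\gamma)\quad\text{if }n-k\text{ is odd}.$$
Let $dp=-c\,dt+d\eta$ and $p(1)=0$. The mean of $p$ on the interval centered at $nh$ is $c(1-nh)-\rho h\gamma=nh$, and consecutive means along the arc differ by $-ch+\rho h=h$. It follows that $p(-1)=0$ and that $u$ is the mean of $p$ on every sampling interval. We have obtained an extremal, which is optimal by convexity.

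For $c=1$ the masses alternate between $h$ and $3h$. Thus the mass law in (iii) is false in general when $\theta=1/2$.

### 4.3. Constraints of arbitrary order

Let $\phi$ be smooth. Maximize $\int_0^1y\,dt$ subject to $y^{(r)}=u$ and $y\le\phi$. Impose bounds on $u$ and on the initial derivatives which are strictly satisfied by $y=\phi$, and leave the final state free. The only solution is $y=\phi$. The costates of $y,\dots,y^{(r-1)}$ must vanish, and $d\eta=\lambda\,dt$. In Mayer form, the problem satisfies (H1)–(H5) on every interval where $\kappa=\phi^{(r+1)}$ does not vanish. So every order and both signs of $\kappa$ occur.

## 5. Preliminaries for the proof of Theorem 3.1

Fix $t_*\in J$ and a sequence of sampling times converging to $t_*$. We shift the indices so that these times are called $t_0$. We omit the subscript $h$ on the sampled extremals. The letters $c,C$ denote positive constants independent of $h$ and of the time index, and $h$ is always small enough.

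### 5.1. Normal coordinates

We recall a standard construction [11, Chap. 4]. Under (H3a), set $f_0=f(\cdot,\bar u(t_*))$ and $f_1=\partial_{u_i}f(\cdot,\bar u(t_*))$, with $i$ such that $\partial_{u_i}a\ne0$ at $(\bar x(t_*),\bar u(t_*))$. In both cases let $a_1=\langle\nabla g_r,f_1\rangle\neq0$, $V_0=f_1$ and $V_{j+1}=[V_j,f_0]$, where $[X,Y]=DY\,X-DX\,Y$. Induction on $j$ gives
$$\langle\nabla g_i,V_j\rangle=0\ \text{ if }i+j<r,\qquad\langle\nabla g_i,V_j\rangle=a_1\ \text{ if }i+j=r.\tag{5.1}$$

Under (H3b), it follows that along any extremal near the arc the functions $\sigma_j:=\langle p,V_j(x)\rangle$ satisfy
$$\dot\sigma_j=-\sigma_{j+1}\quad(j\le r-2),\qquad d\sigma_{r-1}=a_1\,d\eta-\sigma_r\,dt.\tag{5.2}$$
On the permanent arc $\sigma_0=0$. Hence $\sigma_0=\dots=\sigma_{r-1}=0$ and $a_1d\bar\eta=\sigma_rdt$. The equation $a=0$ expresses $\bar u$ smoothly in terms of $\bar x$, so the extremal and $\rho$ are smooth.

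*In the rest of this section we assume (H3a).* By (5.1), the functions $y_j=g_j$, $j\le r$, can be completed to local coordinates $x=(y,z)$. The PMP is invariant under this change, $p$ being transformed as a covector. Write
$$f=(y_2,\dots,y_r,a,b),\qquad g=y_1,\qquad p=(\pi_1,\dots,\pi_r,p_z).$$
The equations of a boundary arc with density $\nu$ are
$$\dot x=\nabla_pH,\qquad\dot p=-\nabla_xH+\nu e_1,\qquad\nabla_uH=0,\qquad y_1=0.\tag{5.3}$$

**Lemma 5.1.** *The permanent extremal is smooth near $t_*$, with a smooth density $\rho$. For some $\ell_1>0$, System (5.3) has solutions on $[-\ell_1,\ell_1]$ with $(z,p_z)(0)=\zeta$, depending smoothly on $\zeta$ near $\zeta_*:=(\bar z,\bar p_z)(t_*)$. For $\zeta=\zeta_*$ the solution is $(\bar x,\bar u,\bar p,\rho)(t_*+\cdot)$. Along each of them, the linearization of (5.3) with arbitrary smooth source terms has a unique smooth solution with $(z,p_z)(0)=0$.*

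*Proof.* The equation $y_1=0$ gives $y=0$ and $a=0$. The Jacobian of $(a,\nabla_uH)$ with respect to $(u,\pi_r)$ is invertible, because $\nabla^2_{uu}H$ is definite and $\nabla_ua\ne0$. So $(u,\pi_r)$ is locally a smooth function of $(z,p_z)$, and $(z,p_z)$ solves a closed ordinary differential equation. The remaining adjoint equations give $\pi_{r-1},\dots,\pi_1,\nu$ by successive differentiations. This argument applies to the permanent extremal, since $\nabla_uH=0$ shows that $\bar\pi_r$ is continuous. The same elimination solves the linearized system. $\square$

After shrinking the domains, these solutions satisfy $\nu\ge c$, and their coefficient $\kappa_0:=\langle\nabla_ua,\dot u\rangle$ satisfies $\kappa_0/\kappa(t_*)\ge c$.

### 5.2. A discrete form of the maximum principle

Write $\omega=(x,u)$. Let $\Phi_\tau(\omega)$ be the flow with constant control $u$, and let $G(\tau,\omega):=g(\Phi_\tau(\omega))$. Taylor's formula gives, for $j\le r$,
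$$\Phi_\tau(\omega)_j=\sum_{i=j}^ry_i\frac{\tau^{i-j}}{(i-j)!}+\tau^{r+1-j}\alpha_j(\tau,\omega),\qquad\alpha_j(0,\omega)=\frac{a(\omega)}{(r+1-j)!},\tag{5.4}$$
with smooth functions $\alpha_j$. The function
$$\mathcal H(\omega,p):=\frac1h\Big(\langle p,\Phi_h(\omega)-x\rangle-\int_0^hL(\Phi_\tau(\omega),u)\,d\tau\Big)$$
is smooth in $(h,\omega,p)$ and equals $H$ at $h=0$. With $x_k=x(t_k)$, $p_k=p(t_k)$ and $\omega_k=(x_k,u_k)$, the sampled extremal satisfies
$$\begin{aligned}x_{k+1}-x_k&=h\nabla_p\mathcal H(\omega_k,p_{k+1}),\\(p_{k+1}-p_k,\,0)&=-h\nabla_\omega\mathcal H(\omega_k,p_{k+1})+\int_{I_k}\nabla_\omega G(t-t_k,\omega_k)\,d\eta(t).\end{aligned}\tag{5.5}$$
To get the second line, integrate over $I_k$ the differential of $\langle p(t),D\Phi_{t-t_k}(\omega_k)(\xi,v)\rangle$ for arbitrary $(\xi,v)$. Then use $\int_{I_k}\nabla_uH\,dt=0$, which holds because $u_k$ is interior to $U$.

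### 5.3. An approximate bouncing extremal

**Proposition 5.2.** *For $|k|h\le\ell_1$ there exist $\hat\omega_k=(\hat x_k,\hat u_k)$, $\hat p_k$, $\hat\nu_k\ge c$ and $\hat\theta_k=\theta+O(h)$ with the following properties.*

*(a) They satisfy (5.5) up to $O(h^{2r+2})$, with the integral replaced by $h\hat\nu_k\nabla_\omega G(h\hat\theta_k,\hat\omega_k)$.*

*(b) $(\hat z_0,\hat p_{z,0})=(z_0,p_{z,0})$, and $(\hat x_k,\hat u_k,\hat p_k,\hat\nu_k)-(\bar x,\bar u,\bar p,\rho)(t_k)\to0$ uniformly in $k$.*

*(c) The functions $\hat G_k(s):=G(hs,\hat\omega_k)$ satisfy $h^{-r-1}\hat G_k-\beta(t_k,\cdot)\to0$ in $C^{r+1}([0,1])$.*

*(d) $\hat G_k(\hat\theta_k)=O(h^{2r+2})$, and $\hat G_k\le Ch^{2r+1}$ on $[0,1]$.*

*Proof.* We work with formal power series in $h$ whose coefficients are smooth functions of $(t,\zeta)$. Compositions and shifts of $t$ are defined by Taylor expansion.

*Step 1: a prescribed phase.* Let $\hat\theta=\theta+\sum_{i\ge1}\theta_ih^i$ be given. We seek series $(\hat x,\hat u,\hat p,\hat\nu)$ solving the equations in (a) exactly, with $k,k+1$ replaced by $t,t+h$. We also require $G(h\hat\theta,\hat\omega)=0$ and $(\hat z,\hat p_z)(0)=\zeta$. Divide the equations in (a) by $h$. At order zero we get (5.3). At each higher order we get its linearization with known source terms. So Lemma 5.1 determines the series. The phase enters only through $h\hat\theta$, and hence the solution modulo $h^{i+1}$ depends only on $\hat\theta$ modulo $h^i$.

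*Step 2: the profile.* Consider series $F(t,s)$ whose coefficients are also polynomial in $s$. Call $F$ *slow* if $F(t,s)=\gamma(t+hs)$ for a series $\gamma$. The operator $\gamma\mapsto\int_0^1\gamma(\cdot+hs)\,ds$ is the identity modulo $h$, so it is invertible. Therefore $F$ is uniquely the sum of a slow series and a series $F^\circ$ with $\int_0^1F^\circ ds=0$. Set $\mathcal JF:=(\int_0^sF^\circ)^\circ$.

We claim that
$$F(t,1)=F(t+h,0)\ \text{ and }\ \partial_sF=hF_1\quad\Longrightarrow\quad F^\circ=h\mathcal JF_1.\tag{5.6}$$
Write $F_1=F_1^\circ+\gamma'(t+hs)$. Then $F-h\int_0^sF_1^\circ-\gamma(t+hs)$ is a series $e(t)$ independent of $s$, and $e(t+h)=e(t)$. Thus $e'=0$ and $e$ is slow, which proves (5.6).

Let $Y_j(t,s)=\Phi_{hs}(\hat\omega(t))_j$ and $A(t,s)=a(\Phi_{hs}(\hat\omega(t)),\hat u(t))$. Applying (5.6) to $Y_r,\dots,Y_1$ gives $Y_1^\circ=h^r\mathcal J^rA$. Moreover
$$A(t,s)=a(\hat\omega(t+hs))+hF(t,s),\qquad F\equiv-\kappa_0s\pmod h,$$
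and $F$ modulo $h^{i+1}$ depends only on $\hat\omega$ modulo $h^{i+1}$. Hence $Y_1^\circ=h^{r+1}\Pi$, where
$$\Pi:=\mathcal J^rF\equiv-\kappa_0B_{r+1}(s)/(r+1)!\pmod h.$$
Since $Y_1(t,\hat\theta)=0$, we obtain
$$Y_1=h^{r+1}\big(\Pi(t,s)+\gamma(t+hs)\big),\qquad\text{where }\gamma(t+h\hat\theta)=-\Pi(t,\hat\theta).\tag{5.7}$$

*Step 3: choice of the phase.* If $r=1$ and $\theta=0$, take $\hat\theta=0$. Otherwise we impose $\partial_sY_1(t,\hat\theta)=0$, that is,
$$\partial_s\Pi(t,\hat\theta)+h\gamma'(t+h\hat\theta)=0.$$
This holds at order zero because $B_r(\theta)=0$. By the dependence properties above, the coefficient of $h^i$ is $-\kappa_0B_r'(\theta)\theta_i/r!$ plus terms determined by $\theta_1,\dots,\theta_{i-1}$. As $B_r'(\theta)\ne0$, we can solve for each $\theta_i$ in turn.

*Step 4: truncation.* Truncate all the series at order $2r+2$, and evaluate them at $t=kh$ and $\zeta=(z_0,p_{z,0})$. Note that $\zeta\to\zeta_*$. Taylor's formula and (5.7) give (a), (b), (c) and the first part of (d).

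If $r=1$ and $\theta=0$, then $\hat G_k$ is convex and is $O(h^{2r+2})$ at $0$ and $1$, which proves (d). In the other cases we also have $\hat G_k'(\hat\theta_k)=O(h^{2r+2})$. On a fixed neighborhood of $\theta$ in $\mathbb R$ this gives
$$\hat G_k(s)\le Ch^{2r+2}-ch^{r+1}(s-\hat\theta_k)^2.\tag{5.8}$$
By (c), $\hat G_k$ is negative on $[0,1]$ away from the zeros of $\beta$. It remains to examine $s$ near $1$ when $\theta=0$ and $r\ge3$. By (5.4) and $\hat u_{k+1}-\hat u_k=O(h)$,
$$\hat G_k(1+s)\le\hat G_{k+1}(s)+Ch^{r+1}|s|^r+Ch^{2r+2}.$$
Now $|s|^r\le C|s-\hat\theta_{k+1}|^r+Ch^r$. For small $|s|$ the first term is absorbed by (5.8), and (d) follows after slightly decreasing $\ell_1$. $\square$

### 5.4. Estimates on the difference

Let $\delta x_k=x_k-\hat x_k$, and similarly for the other variables. Define
$$\begin{gathered}D_k:=|G(h\hat\theta_k,\omega_k)-G(h\hat\theta_k,\hat\omega_k)|,\qquad F_k:=\langle\delta p_k,\delta x_k\rangle,\\\chi_k:=\sum_{j=1}^rh^{r+1-j}|\delta\pi_{j,k+1}|+h^r(\eta(I_k)+h),\qquad R_k:=|\delta\omega_k|+|\delta p_{z,k+1}|+\chi_k.\end{gathered}$$
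The adjoint equation gives $\eta(I_k)=\pi_{1,k+1}-\pi_{1,k}+O(h)$. So $\eta(I_k)$ and all the quantities above tend to zero uniformly. Note also that $R_k\ge h^{r+1}$.

**Lemma 5.3 (Energy inequality).**
$$F_{k+1}-F_k\ge ch\big(|\delta u_k|^2+D_k\big)-Ch|\delta x_k|^2-Ch^{2r+1}(h+\eta(I_k)).$$

*Proof.* We first check that
$$G(h\hat\theta_k,\omega_k)\le Ch^{2r+1}.\tag{5.9}$$
If $\hat\theta_k\ge0$, this follows from admissibility. Otherwise $r\ge3$ and $\hat\theta_k=O(h)$. Besides $u$, the gradient $\nabla_uH$ involves only $x,\pi_r,p_z$, which are then uniformly Lipschitz in time. The averaged condition and (H3a) yield $|u_k-u_{k-1}|\le Ch$. Since $G(h\hat\theta_k,x_k,u_{k-1})\le0$, (5.9) follows from (5.4).

Subtract the two versions of (5.5). Pair the first line with $\delta p_{k+1}$ and the second with $\delta\omega_k$. Write the increments of $\nabla\mathcal H$ using the Hessian averaged over the segment joining the two arguments. The mixed terms cancel and $\mathcal H$ is affine in $p$, so
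$$\begin{aligned}F_{k+1}-F_k={}&-h\,\overline{\nabla^2_{\omega\omega}\mathcal H}(\delta\omega_k,\delta\omega_k)+\int_{I_k}\langle\nabla_\omega G(t-t_k,\omega_k),\delta\omega_k\rangle\,d\eta\\&-h\hat\nu_k\langle\nabla_\omega G(h\hat\theta_k,\hat\omega_k),\delta\omega_k\rangle+O(h^{2r+2}).\end{aligned}$$
By (H3a), the first term is at least $ch|\delta u_k|^2-Ch|\delta x_k|^2$. By (5.4), $\nabla^2_{\omega\omega}G=O(h)$. So both scalar products may be replaced by increments of $G$, with total error $o(h)|\delta\omega_k|^2$.

On the support of $\eta$ we have $G(t-t_k,\omega_k)=0$, so the first increment is at least $-Ch^{2r+1}$ by Proposition 5.2(d). By (d) and (5.9), the second increment is at most $Ch^{2r+1}$. Its opposite is therefore at least $D_k-Ch^{2r+1}$. $\square$

**Lemma 5.4.** *We have $|\delta z_{k+1}-\delta z_k|+|\delta p_{z,k+1}-\delta p_{z,k}|\le ChR_k$. For every polynomial $\psi$ of degree at most $r$,*
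$$\begin{aligned}\sum_{j=1}^r\big(\delta\pi_{j,k+1}\psi^{(j-1)}(t_{k+1})&-\delta\pi_{j,k}\psi^{(j-1)}(t_k)\big)\\&=\int_{I_k}\psi\,d\eta-h\hat\nu_k\psi(t_k+h\hat\theta_k)+O\Big(hR_k\sum_{j=0}^r|\psi^{(j)}(t_k)|\Big).\end{aligned}\tag{5.10}$$

*Proof.* The bound on $\delta z$ follows from the first line of (5.5). Test the difference of the second lines with a vector $w=(\xi,v)$. This gives
$$\begin{aligned}\langle\delta p_{k+1},D\Phi_h(\omega_k)w\rangle-\langle\delta p_k,\xi\rangle={}&\int_{I_k}D_\omega G(t-t_k,\omega_k)w\,d\eta\\&-h\hat\nu_kD_\omega G(h\hat\theta_k,\omega_k)w+O(hR_k|w|).\end{aligned}$$
Take $\xi=(\psi(t_k),\dots,\psi^{(r-1)}(t_k),\xi_z)$. Since $\nabla_ua\ne0$, we can choose $v$ with $Da(\omega_k)w=\psi^{(r)}$ and $|v|\le C(|\xi|+|\psi^{(r)}|)$. By (5.4), for $j\le r$, the component $j$ of $D\Phi_\tau(\omega_k)w$ is
$$\psi^{(j-1)}(t_k+\tau)+O(|\tau|^{r+2-j}|w|).$$
Its $z$-component is $\xi_z+O(|\tau||w|)$. The resulting errors are $O(h(\chi_k+|\delta p_{z,k+1}|)|w|)$. The choice $\psi=0$ gives the bound on $\delta p_z$, and the choice $\xi_z=0$ gives (5.10). $\square$

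**Lemma 5.5 (Estimates at scale $\ell$).** *Let $q\ge2r$ be an integer with $\ell:=qh\le1$. The constants below do not depend on $q$.*

*(a) Let $Q$ be a block of $q$ consecutive indices, and let $k\in Q$ or $k-1\in Q$. Then*
$$\sum_{j=1}^r\ell^j|\delta y_{j,k}|\le Ch\sum_{i\in Q}(D_i+\ell^rR_i).$$

*(b) Whenever the terms on the right are defined,*
$$\eta([t_k,t_k+r\ell])+\sum_{j=1}^r\ell^{1-j}|\delta\pi_{j,k}|\le C\ell+C\ell^{-r}h\sum_{-rq\le i-k<(2r+1)q}R_i.$$

*Proof.* (a) Let $P_i$ be the polynomial of degree less than $r$ with $P_i^{(j-1)}(t_i)=\delta y_{j,i}$. By (5.4),
$$|P_i(t_i+h\hat\theta_i)|\le D_i+Ch^rR_i,\qquad|(P_{i+1}-P_i)^{(j-1)}(t_{i+1})|\le Ch^{r+1-j}R_i.$$
Hence $|P_{i+1}-P_i|\le Ch\ell^{r-1}R_i$ within distance $2\ell$ of $t_{i+1}$. For $i\in Q$ it follows that
$$|P_k(t_i+h\hat\theta_i)|\le D_i+C\ell^{r-1}h\sum_{l\in Q}R_l.$$
Split $Q$ into $2r$ consecutive groups of at least $q/(4r)$ indices. In every second group choose an index minimizing $D_i$. This gives $r$ points at mutual distance at least $c\ell$, at which $D_i\le C\ell^{-1}h\sum_QD_l$. Lagrange interpolation at these points proves (a).

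(b) We sum (5.10) over the sampling intervals, applying it to the polynomial pieces of a spline with knots in $t_k+\ell\mathbb Z$. The left side telescopes. Write $M_i(t)=M((t-t_k)/\ell-i)$. The derivatives of $M_i$ of order at most $r$ are $O(\ell^{-r})$.

The spline $\sum_{i=-r}^rM_i$ is nonnegative, equals $1$ on $[t_k,t_k+r\ell]$, and is supported in $[t_k-r\ell,t_k+(2r+1)\ell]$. This gives the bound on $\eta$.

The splines $M_{-r},\dots,M_{-1}$ vanish beyond $t_k+r\ell$. Their combinations realize arbitrary derivatives of orders $0,\dots,r-1$ at $t_k$, because those of $M_0$ vanish there. Choose a combination whose derivative of order $j-1$ is $\ell^{1-j}$ and whose other derivatives of order less than $r$ are zero. Its coefficients are bounded. Summing (5.10) over $i\ge k$ gives the bound on $\delta\pi_{j,k}$. $\square$

## 6. Proof of Theorem 3.1

We keep the conventions from the beginning of Section 5. Write $\rho_*=\rho(t_*)$, and let $\beta_*$ be the periodic extension of $\beta(t_*,\cdot)$. The following statement is proved under (H3a) in Section 6.1 and under (H3b) in Section 6.2. The theorem is deduced from it in Section 6.3.

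**Proposition 6.1.** *For each fixed $k\in\mathbb Z$,*
$$h^{-r-1}g(x(t_k+h\,\cdot))\to\beta_*\ \text{ in }C^{r+1}([0,1]),\qquad\frac1h\int M\Big(\frac{t-t_k}h\Big)\,d\eta(t)\to\rho_*.\tag{6.1}$$

### 6.1. The case of the strengthened Legendre condition

Define
$$\mathcal E(n):=h\sum_{|k|\le n}\big(|\delta u_k|^2+D_k+\chi_k^2\big).$$
Fix $\varepsilon\in(0,1)$. We shall choose a small length $\ell_0<\min(\ell_1/2,1/4)$ and a large integer $\Lambda$. The constants $C$ do not depend on $\varepsilon,\ell_0,\Lambda$, while $h$ is small in terms of all three. We consider integers $n$ with $\ell_0/2\le nh\le\ell_0$. For these, $\mathcal E(n)\to0$ uniformly. We are going to find one of them for which $\mathcal E(n)<\varepsilon h^{2r+1}$.

#### 6.1.1. The slow variables

Write $\mathcal E=\mathcal E(n)$ and $Z=\max_{-n\le k\le n+1}(|\delta x_k|+|\delta p_{z,k}|)$. Recall that $\delta z_0=\delta p_{z,0}=0$. Lemma 5.4, Lemma 5.5(a) on the whole window, and the Cauchy–Schwarz inequality give
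$$Z\le C\ell_0^{-r}\mathcal E+Ch\sum_{|k|\le n}R_k\le C\ell_0^{-r}\mathcal E+C(\ell_0\mathcal E)^{1/2}+C\ell_0Z.$$
For small $\ell_0$ the last term is absorbed. Since $\mathcal E\to0$, we get
$$Z\le C(\ell_0\mathcal E)^{1/2}.\tag{6.2}$$
Let $Q$ be a block of $q$ indices in the window, let $\ell=qh$, and let $\mathcal E_Q$ be its contribution to $\mathcal E$. Then
$$h\sum_{k\in Q}R_k\le C(\ell\mathcal E_Q)^{1/2}+C\ell\mathcal E^{1/2}.\tag{6.3}$$

#### 6.1.2. Halving the energy

Assume that $\mathcal E\ge\varepsilon h^{2r+1}$. Set $q=\max(2r,\lceil\mathcal E^{1/(2r+1)}/h\rceil)$ and $\ell=qh$. Then $\ell\to0$ and
$$\mathcal E\le\ell^{2r+1}\le C\mathcal E/\varepsilon.\tag{6.4}$$
By (6.3), every block of $q$ indices in the window satisfies $h\sum R_k\le C\ell^{r+1}$. Let $n_1=n-(2r+1)q$. Lemma 5.5(b) gives
$$|\delta\pi_{j,k}|\le C\ell^j\quad(-n_1\le k\le n_1+1),\qquad\chi_k\le Ch\ell^r\quad(|k|\le n_1).\tag{6.5}$$

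The $\Lambda$ sets $\{k\mid n_1-iq<|k|\le n_1-(i-1)q\}$, $1\le i\le\Lambda$, are disjoint. So one of them contributes at most $\mathcal E/\Lambda$. Let $n'$ be its largest element. Apply Lemma 5.5(a) and (6.3) to its two blocks. For $k=n'+1$ and $k=-n'$ we get
$$\sum_j\ell^j|\delta y_{j,k}|\le C\ell^{2r+1}\big(\Lambda^{-1/2}+\ell^{1/2}\big).$$
Together with (6.2) and (6.5), this yields
$$|F_{n'+1}|+|F_{-n'}|\le C\ell^{2r+1}\big(\Lambda^{-1/2}+\ell^{1/2}\big)+C\ell_0\mathcal E.$$

Now sum the inequality of Lemma 5.3 over $|k|\le n'$. We have $h\sum|\delta x_k|^2\le C\ell_0\mathcal E$ by (6.2), and $h\sum\chi_k^2\le C\ell^{2r+2}$ by (6.5). Also $\sum(h+\eta(I_k))\le C\ell_0$, by the adjoint equation and the convergence of $\pi_1$. Using (6.4) and $h^{2r+1}\le\mathcal E/\varepsilon$, we obtain
$$\mathcal E(n')\le\frac C\varepsilon\big(\Lambda^{-1/2}+\ell^{1/2}+\ell_0\big)\,\mathcal E(n).$$
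Choose $\ell_0$ and $\Lambda$ so that $C\varepsilon^{-1}(\Lambda^{-1/2}+\ell_0)\le1/4$. For small $h$ we then have
$$\mathcal E(n')\le\tfrac12\mathcal E(n),\qquad(n-n')h\le C_\varepsilon\,\mathcal E(n)^{1/(2r+1)},\tag{6.6}$$
with $C_\varepsilon$ independent of $h$ and $n$.

#### 6.1.3. Conclusion

Start from $n_0=\lfloor\ell_0/h\rfloor$ and repeat (6.6) as long as the energy is at least $\varepsilon h^{2r+1}$. The total loss of length is bounded by a geometric series with sum $O(\mathcal E(n_0)^{1/(2r+1)})=o(1)$. So the condition $nh\ge\ell_0/2$ is preserved, and the process stops at an $n$ with $\mathcal E(n)<\varepsilon h^{2r+1}$.

By (6.2), each fixed $k$ then satisfies $D_k\le\varepsilon h^{2r}$ and $R_k\le C\varepsilon^{1/2}h^r$. The approximate extremal does not depend on $\varepsilon$. Therefore
$$D_k=o(h^{2r}),\qquad R_k=o(h^r).$$
Lemma 5.5(a) with $q=2r$ gives $\delta y_{j,k}=o(h^{2r+1-j})$. By (5.4), $G(h\,\cdot,\omega_k)-\hat G_k=o(h^{2r})$ in $C^{r+1}([0,1])$. Since $2r\ge r+1$, Proposition 5.2(c) gives the first limit in (6.1).

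Finally, sum (5.10) for the spline $M((t-t_k)/h)$. The left side vanishes and the error is $O(h^{1-r}\sum_{i=k}^{k+r}R_i)=o(h)$. The terms in $\hat\nu_i$ add up to $h\rho_*\sum_jM(j+\theta)+o(h)=h\rho_*+o(h)$. This gives the second limit.

### 6.2. The control-affine case

Assume (H3b). Changing $u$ to $-u$ if needed, we have $a_1>0$. Set $y_j=g_j(x(\cdot))$, $A=\dot y_r=a(x,u)$ and $S_k=\int_{I_k}\sigma_0\,dt$. The estimates of this subsection are locally uniform on $J$. By assumption, $y_1,\dots,y_r$ and $\sigma_0,\dots,\sigma_{r-1}$ tend to zero, and $\sigma_r\to a_1\rho>0$.

We have $A=a_1(\bar x)(u-\bar u)+o(1)$, and $A$ varies by $O(h)$ on each $I_k$. If $S_k\ne0$, the averaged condition places $u_k$ at the corresponding endpoint of $U$. Thus $A(t_k)S_k\ge c|S_k|$.

Let $F:=\sum_{j=0}^{r-1}\sigma_jy_{r-j}$. By (5.2) and $y_1\,d\eta=0$, we have $dF=(\sigma_0A+\sigma_r|y_1|)\,dt$. Hence
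$$F(t_{k+1})-F(t_k)\ge c|S_k|+c\int_{I_k}|y_1|\,dt-Ch^2\sup_{I_k}|\sigma_0|.\tag{6.7}$$

#### 6.2.1. The control constraint is inactive

**Lemma 6.2.** *Let $\tau_h$ converge in $J$ and let $h\le\ell_h\to0$. For $0\le j<r$ set*
$$\tilde y_j(s)=\ell_h^{j-r}y_{j+1}(\tau_h+\ell_hs),\qquad\tilde\sigma_j(s)=\ell_h^{j-r}\sigma_j(\tau_h+\ell_hs).$$
*Assume that these functions are bounded by one constant on intervals exhausting $\mathbb R$. Then $\tilde y_j\to0$ locally uniformly. If $h/\ell_h\to0$, then also $\tilde\sigma_j\to0$ locally uniformly.*

*Proof.* Since $A$ is bounded, along a subsequence $\tilde y_j\to Y^{(j)}$ locally uniformly, with $Y\in W^{r,\infty}(\mathbb R)$. Sum (6.7) over the sampling intervals meeting $\tau_h+\ell_h[-R,R]$ and divide by $\ell_h^{r+1}$. The last terms contribute $O(h(R+1))$. We obtain
$$\int_{-R}^R|Y|\,ds+\limsup_{h\to0}\ell_h^{-r-1}\sum_k|S_k|\le C\max_{R\le|s|\le R+1}\sum_{j<r}|Y^{(j)}(s)|.$$
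The right side is bounded, so $Y$ is integrable. By interpolation, its derivatives of order less than $r$ tend to zero at infinity. Letting $R\to\infty$ gives $Y=0$ and shows that the upper limit vanishes for every $R$.

If $h/\ell_h\to0$, it follows that $\tilde\sigma_0\to0$ in distributions. By (5.2), so do all the $\tilde\sigma_j$. Each function $\tilde\sigma_j(s)+Cs$ is nondecreasing, so the convergence is locally uniform. $\square$

Consider the function
$$\ell(t):=h+\sum_{j=0}^{r-1}\big(|\sigma_j(t)|+|y_{j+1}(t)|\big)^{1/(r-j)},$$
which tends to zero locally uniformly. We claim that $\ell\le Ch$ locally.

Otherwise $\ell/h\to\infty$ along a sequence of times converging in $J$. Choose $n_h\to\infty$ such that $n_h\sup\ell\to0$, the supremum being taken near the limit time. Starting from the given time, move from $t$ to $t'$ whenever $|t'-t|\le n_h\ell(t)$ and $\ell(t')>2\ell(t)$. The process stops after a total displacement of at most $2n_h\sup\ell$, at a time $\tau_h$. Lemma 6.2 applies with $\ell_h=\ell(\tau_h)$, and $h/\ell_h\to0$. It gives $\ell(\tau_h)=o(\ell_h)$, a contradiction.

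Thus $|\sigma_j|\le Ch^{r-j}$ for $j<r$, and Lemma 6.2 applies with $\ell_h=h$. It gives $y_r=o(h)$. Since $\dot y_r=A$ varies by $O(h)$ on $I_k$, we get $A\to0$. Hence $u\to\bar u$ locally uniformly, and $S_k=0$ for small $h$.

For a compactly supported spline $\psi$ with knots at the sampling times, (5.2) now gives
$$0=\int d\Big(\sum_{j=0}^{r-1}\sigma_j\psi^{(r-1-j)}\Big)=\int\psi\,(a_1\,d\eta-\sigma_r\,dt),$$
because $\psi^{(r)}$ is constant on each $I_k$. This proves the second limit in (6.1).

#### 6.2.2. The depth of the rebounds

Inside the sampling intervals, $y_1^{(r+1)}=\langle\nabla_xa,f\rangle(x,u)\to-\kappa$. By Taylor's formula and the equivalence of norms on polynomials,
$$h^{i+1}\sup_{I_k}|y_1^{(i)}|\le C\int_{I_k}|y_1|\,dt+Ch^{r+2},\qquad0\le i\le r.\tag{6.8}$$
Since $|\sigma_j|\le Ch^{r-j}$, the right side also bounds $|F(t_k)|$ and $|F(t_{k+1})|$. Let $\mathcal I(n)=\int_{t_{-n}}^{t_n}|y_1|\,dt$. Summing (6.7) gives
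$$\mathcal I(n)\le C\big(\mathcal I(n+1)-\mathcal I(n)\big)+Cnh^{r+2}.$$
So $\mathcal I(n)\le\vartheta\,\mathcal I(n+1)+nh^{r+2}$, with $\vartheta=C/(C+1)<1$. Iterating up to $n$ of order $1/h$ yields $\mathcal I(1)\le Ch^{r+2}$. The constant is locally uniform with respect to the center $t_0$. By (6.8), $|y_1^{(i)}|\le Ch^{r+1-i}$ for $i\le r$.

#### 6.2.3. Identification of the profile

Along a subsequence, $h^{-r-1}y_1(t_0+hs)$ converges in $C^{r+1}$ on each interval $[k,k+1]$ to a bounded function $Y\le0$. Then $\psi:=Y-\beta_*$ is a bounded spline with integer knots. So $\psi=\sum_kc_kM(\cdot-k)$ with bounded coefficients.

Along a further subsequence, the images of $\eta/h$ under $t\mapsto(t-t_0)/h$ converge locally weakly to a measure $\mu\ge0$. It is supported in $\{Y=0\}$, and $\int M(s-k)\,d\mu=\rho_*$ for all $k$.

We use the following observation twice.

$(\ast)$ *A bounded spline which vanishes on $\theta+\mathbb Z$ and is at most $-\beta_*$ is zero.*

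If $\theta\ne1/2$, this is Lemma 2.1. If $\theta=1/2$, the lemma shows that the spline is a multiple of the alternating spline. The latter has a simple zero at $1/2$, where $\beta_*$ has a double zero, so the multiple is zero.

Let $\psi_n=\sum_{|k|\le n}c_kM(\cdot-k)$. Then
$$\int\psi_n\,d\mu=\rho_*\sum_{|k|\le n}c_k=\rho_*\sum_{i\in\mathbb Z}\psi_n(i+\theta).$$
We have $\psi_n=\psi$ on $[r-n,n+1]$. Moreover $\psi=-\beta_*\ge0$ on the support of $\mu$, while $\psi(i+\theta)=Y(i+\theta)\le0$. Therefore
$$\sum_{r-n\le i\le n}|\psi(i+\theta)|\le C\max_{n-r\le|k|\le n}|c_k|.\tag{6.9}$$
In particular $\psi(i+\theta)\to0$ as $|i|\to\infty$. By $(\ast)$, every limit at infinity of integer translates of $\psi$ is zero, so $c_k\to0$. Then (6.9) shows that $\psi$ vanishes on $\theta+\mathbb Z$, and $(\ast)$ gives $\psi=0$. The limit $Y=\beta_*$ does not depend on the subsequence. This completes the proof of Proposition 6.1.

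### 6.3. End of the proof

The point $t_*$ and the sampling times converging to it were arbitrary, and the arguments apply along any subsequence of values of $h$. By compactness of $K$, it suffices to prove (i)–(iv) for fixed shifted indices. Assertion (i) is the first limit in (6.1).

Contact times are maximum points of $g(x(\cdot))$, and $\beta_*$ vanishes only on $\theta+\mathbb Z$. So a contact time in $W_k$ is $t_k+\theta h+o(h)$. If $\theta\ne0$ or $r\ge3$, the rescaled constraint function converges in $C^2$ near $k+\theta$. It is therefore strictly concave there, and has at most one zero. If $r=1$ and $\theta=0$, it is strictly increasing just before $k$ and strictly decreasing just after $k$. This proves (ii).

Let $\mu_k=\eta(W_k)/h$. The second limit in (6.1) and $\sum_iM(\cdot-i)=1$ give $\limsup_{h\to0}\mu_k\le C$, with $C$ independent of $k$. Along a diagonal subsequence, $\mu_k\to\mu_k^*$ for all $k$. By (ii) and (6.1),
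$$\sum_k(\mu_k^*-\rho_*)\,M(k-i+\theta)=0,\qquad i\in\mathbb Z.$$
If $\theta\ne1/2$, Lemma 2.1 gives $\mu_k^*=\rho_*$. If $\theta=1/2$, it gives $\mu_k^*+\mu_{k+1}^*=2\rho_*$. These values do not depend on the subsequence, which proves the mass formulas. Since $\rho_*>0$ and $\eta$ is supported in the contact set, the asserted contact times exist. This proves (iii) and (iv). $\square$

## Appendix A. Proof of Proposition 3.2

Let $\mathcal V$ be the value of $(\mathrm P_0)$. For a control $v$, let $v^h$ denote its averages over the sampling intervals.

*Step 1: compactness.* Consider sampled pairs $(x_h,u_h)$ whose violations of the state and terminal constraints tend to zero, and whose costs are at most $\mathcal V+o(1)$. By weak compactness, lower semicontinuity and uniqueness, $x_h\to\bar x$ uniformly and $u_h\rightharpoonup\bar u$ in $L^2$. The costs converge to $\mathcal V$. If $\nabla^2_{uu}L$ is positive definite, uniform convexity then gives $u_h\to\bar u$ in $L^2$.

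Suppose that these pairs have multipliers, normalized by $\lambda_h+|p_h(0)|+\eta_h([0,T])=1$. By Gronwall's lemma and Helly's theorem, along a subsequence $\lambda_h$, $p_h(0)$ and $p_h(T^+)$ converge, $\eta_h$ converges weakly, and $p_h$ converges boundedly almost everywhere. We can pass to the limit in the adjoint equation, the transversality condition and the support condition. We can also do so in
$$\int_0^T\langle\nabla_uH(x_h,u_h,p_h),v^h-u_h\rangle\,dt\le0,$$
for any control $v$ with values in $U$. Indeed, either $H$ is affine in $u$ or $u_h$ converges strongly. The normalization is preserved, so the limit is a multiplier of $(\bar x,\bar u)$. By (H5), $\lim\lambda_h>0$.

*Step 2: feasibility.* The control $\bar u^h$, with initial state $\bar x(0)$, has cost $\mathcal V+o(1)$ and violates the constraints by at most some $\bar\epsilon_h\to0$. Choose $\Lambda_h\to\infty$ with $\Lambda_h\bar\epsilon_h\to0$. Introduce a constant state $\epsilon\in[0,1]$, add $\Lambda_h\epsilon$ to the cost, and relax the constraints to
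$$g(x(t))\le\epsilon,\qquad\operatorname{dist}\big((x(0),x(T)),\mathcal S\big)\le\epsilon.$$
This problem has a solution $(x_h,u_h,\epsilon_h)$ by compactness. Comparison with $\bar u^h$ shows that $\epsilon_h\to0$ and that the original cost is at most $\mathcal V+o(1)$.

Suppose that $\epsilon_h>0$ along a subsequence, and apply the PMP to the relaxed problem. The vector $\xi_h:=(p_h(0),-p_h(T^+))-\lambda_h\nabla\varphi$ is normal to $\mathcal S$ at the projection of $(x_h(0),x_h(T))$. The transversality condition for $\epsilon$ reads
$$\lambda_h\Lambda_h=|\xi_h|+\eta_h([0,T]).$$
Nontriviality forces $\lambda_h>0$, so we may normalize as in Step 1. The right side is then bounded, and $\lambda_h\to0$. The passage to the limit in Step 1 applies unchanged and gives a contradiction. Hence $\epsilon_h=0$ for small $h$. So $(\mathrm P_h)$ is feasible, its value is at most $\mathcal V+o(1)$, and it has solutions by compactness.

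*Step 3: convergence on $J$.* Apply Step 1 to arbitrary solutions of $(\mathrm P_h)$ and their multipliers. We get $\lambda_h>0$ for small $h$. After normalizing by $\lambda_h=1$, uniqueness gives $\eta_h\rightharpoonup\bar\eta$ and $p_h\to\bar p$ in $L^2$.

The measure $\bar\eta$ has no atom in $J$, so the monotone functions $\eta_h([0,\cdot))$ converge locally uniformly there. The adjoint equation then shows that $p_h\to\bar p$ locally uniformly on $J$.

Under (H3a), $L$ is not affine in $u$, so $H$ is locally uniformly concave in $u$ by (H5). The value of $u_h$ on $I_k$ maximizes $h^{-1}\int_{I_k}H(x_h,\cdot,p_h)\,dt$ over $U$, and $\bar u(t)$ maximizes $H(\bar x(t),\cdot,\bar p(t))$. Hence $u_h\to\bar u$ locally uniformly on $J$. $\square$
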